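# Bias of the KSG Mutual Information Estimator on Domains with Boundary

Claude

*Autonomous unpublished manuscript*

## Abstract

The estimator of Kraskov, Stögbauer and Grassberger (KSG) is a standard tool for measuring the mutual information between continuous random vectors. It is usually more accurate than the sum of three nearest neighbor entropy estimates. However, its exact rate of convergence has not been known, and for densities with a boundary the existing bounds are the same for both methods. In this paper we determine the rate for smooth positive densities on any bounded connected Lipschitz domain in $\mathbb R^d$. If the domain is the product of its two projections, the bias is $O(n^{-2/d})$, with an explicit leading constant that contains a boundary integral. On every other domain the bias is negative and of exact order $n^{-1/d}$, and for a boundary in general position the two methods have the same leading bias. We also find the leading bias for Gaussian data, which is of order $(\log n)^2/n$ for a correlated pair of scalars.

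## 1 Introduction

Mutual information is estimated from samples in feature selection, independence testing, causal discovery and the analysis of learned representations. For continuous data, one approach is to estimate the three entropies in $I=H(X)+H(Y)-H(X,Y)$ separately by the nearest neighbor method of Kozachenko and Leonenko (1987). We call the result the 3KL estimator. Kraskov et al. (2004) proposed to choose one radius in the joint space and to reuse it in both marginal spaces, so that the three errors might cancel. Their estimator has become the usual choice in practice.

Its theory is more recent. Write $p$ and $q$ for the dimensions of $X$ and $Y$, $d=p+q$, and $n$ for the sample size. Gao, Oh and Viswanath (2018) proved consistency. For densities that may jump at the edge of their support, they bounded the bias of a truncated version by $n^{-1/d}$, up to logarithms. This gives the parametric rate only for $d=2$. For densities that are smooth on the whole space, Zhao and Lai (2020) obtained the bound $O(n^{-2/(d+2)}\log n+n^{-\min(p,q)/d})$. A separate line of work treats dependence that is strong relative to the sample size (Gao, Ver Steeg and Galstyan, 2015; Gorle and Weissman, 2026).

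These results leave open what the rate of KSG is for a fixed distribution, and whether it is better than that of 3KL. The bound of Gao, Oh and Viswanath has the same order as their bound for the entropy estimator. They attribute the observed improvement to a "correlation boosting" effect, without proving a difference in rates.

We answer both questions for smooth positive densities on bounded Lipschitz domains. The leading bias of 3KL comes from a shell of width $n^{-1/d}$ along the boundary, where neighborhoods are cut off. KSG cancels this term *if and only if the support is a product set*. In that case its bias is of order $n^{-2/d}$, and its root mean squared error is parametric for all $d\le4$. The shell still contributes to the leading constant, through the derivative of the pointwise mutual information. If the support is not a product, KSG underestimates the mutual information by an amount of exact order $n^{-1/d}$.

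The same analysis applies to a class of densities on $\mathbb R^d$ that contains the Gaussians. This class is more restrictive than that of Zhao and Lai, but on it we obtain a faster rate together with its constant.

### 1.1 Problem Setting

Let $Z=(X,Y)\in\mathbb R^p\times\mathbb R^q$ have density $f$ and marginal densities $f_X,f_Y$. Put
$$f_0(z)=f_X(x)f_Y(y),\qquad R=f/f_0,\qquad \iota=\log R,\qquad I=\mathbb E\,\iota(Z).$$
Fix any norms on the two factors, let $\|z\|=\max(\|x\|,\|y\|)$, and let $B(z,r)$ be the corresponding ball. Rescaling both norms by one constant changes neither estimator, so we assume that $B(0,1)$ has volume one. Let $\Sigma=\int_{B(0,1)}vv^Tdv$ and $\Delta_\Sigma=\operatorname{tr}(\Sigma\nabla^2)$. For the usual maximum norm, $B(0,1)=[-\frac12,\frac12]^d$ and $\Delta_\Sigma=\Delta/12$. The Euclidean norm is written $|\cdot|$.

Given i.i.d. samples $Z_1,\dots,Z_n$ and a fixed $k\ge1$, let $\rho_i$ be the distance from $Z_i$ to its $k$th nearest neighbor. Let $n_{x,i}=\#\{j\ne i:\|X_j-X_i\|<\rho_i\}$, and define $n_{y,i}$ likewise. With $\psi$ the digamma function, the KSG estimator is
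$$\hat I=\psi(k)+\psi(n)-\frac1n\sum_{i=1}^n\big[\psi(n_{x,i}+1)+\psi(n_{y,i}+1)\big].$$
We use no truncation. The entropy estimator is
$$\hat H(Z)=\psi(n)-\psi(k)+\frac1n\sum_{i=1}^n\log\operatorname{vol}B(Z_i,\rho_i),$$
and $\hat I_{\rm 3KL}=\hat H(X)+\hat H(Y)-\hat H(Z)$, where each term uses the neighbors in its own space.

Our main assumption is the following.

**(A)** $\Omega\subset\mathbb R^d$ is a bounded connected open set with Lipschitz boundary. The density $f$ vanishes outside $\Omega$. On $\Omega$ it agrees with a function in $C^2(\mathbb R^d)$ that is positive on $\overline\Omega$.

We write $\Omega_X,\Omega_Y$ for the projections of $\Omega$, $S$ for surface measure on $\partial\Omega$, and $\nu=(\nu_x,\nu_y)$ for the inward unit normal. We call $\Omega$ *transversal* if $\nu_x\ne0$ and $\nu_y\ne0$ at $S$-almost every point. Ellipsoids and polytopes in general position are transversal.

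Several ingredients come from earlier work. Boundary terms of order $n^{-1/d}$ in nearest neighbor statistics are known (Liitiäinen et al., 2010), and we include the expansion for 3KL only for comparison. Interior expansions for the entropy estimator appear in Delattre and Fournier (2017) and Berrett et al. (2019). For product supports we use the half-space computation of Zhou and Belkin (2011); see also Coifman and Lafon (2006). It shows that near a boundary a kernel average produces a normal derivative, one order larger than the interior Laplacian. We carry it out for indicator kernels, variable radii and Lipschitz boundaries.

Section 2 gives an exact formula for the bias. Section 3 contains the main result, Theorem 3. Section 4 has examples and treats densities without boundary. Section 5 derives the mean squared error.

## 2 Technical Preliminaries

Throughout, $n\ge2k+2$ and $h=n^{-1/d}$. Positive constants $c,C$ may depend on $f$, $k$ and the norms. We write $g=f_X$. Every statement about $X$ has a counterpart for $Y$ with the same proof. Ties between distances have probability zero.

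Condition on $Z_1=z=(x,y)$ and drop the index $1$. For an independent copy $Z'=(X',Y')$, let $U=\|X'-x\|$ and $V=\|Y'-y\|$, and put
$$a(r)=P(U\le r),\qquad b(r)=P(V\le r),$$
$$F(r)=P(U\le r,V\le r),\qquad F_X(r)=P(V<U\le r).$$
These functions are absolutely continuous.

The variable $T=F(\rho)$ has the Beta$(k,n-k)$ law for every $z$. Hence it is independent of $Z$, $\mathbb ET=k/n$, and $\mathbb E\log T=\psi(k)-\psi(n)$. Let $r_\varepsilon(z)$ be the smallest radius with $F=\varepsilon^d$, so that $\rho=r_\varepsilon(Z)$ at $\varepsilon=T^{1/d}$. By the formula for Beta moments, a bounded function with $\Phi(\varepsilon)=(A+o(1))\varepsilon^j$ as $\varepsilon\to0$ satisfies
$$\mathbb E\,\Phi(T^{1/d})=(\mu_jA+o(1))h^j,\qquad \mu_j=\frac{\Gamma(k+j/d)}{\Gamma(k)}.\tag{1}$$

A bar with subscript $r$ denotes the average of a function over the ball of radius $r$ in its own space. Define
$$\Lambda(z,r)=\log\frac{F(r)}{a(r)b(r)}-\iota(z)=\log\frac{\bar f_r(z)}{f(z)}-\log\frac{\bar g_r(x)}{g(x)}-\log\frac{\overline{(f_Y)}_r(y)}{f_Y(y)}.\tag{2}$$
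The count $n_x$ is typically of order $h^{-q}$. Replacing $\psi(n_x+1)$ by $\log(na)$ through a Taylor bound would therefore cost $h^q$, which is too much when $q\le2$. The next lemma computes this error exactly.

**Lemma 1.** *We have*
$$\mathbb E\hat I-I=\mathbb E\big[\Lambda(Z,\rho)+\mathcal E_X(Z)+\mathcal E_Y(Z)\big],\qquad \mathcal E_X(z)=\int_0^\infty\kappa(r)\delta(r)\,dr,$$
*where $\delta=F_X'-Fa'/a$ and, for all $s\ge0$,*
$$0\le\kappa\le\frac{Cn\,e^{-nF/4}}{1+na},\qquad \int_s^\infty\kappa|\delta|\,dr\le Ce^{-nF(s)/8}.\tag{3}$$

**Proof.** Among $n-2$ independent copies of $Z'$, let $M$ count those with $U\le r$, and let $K$ count those with $\max(U,V)\le r$. Set
$$\lambda(r)=(n-1)\mathbb E\frac{\mathbf 1\{K\ge k\}}{1+M},\qquad \kappa(r)=(n-1)\mathbb E\frac{\mathbf 1\{K=k-1\}}{1+M}.$$
Let $U_j,V_j$ be the distances belonging to $Z_j$, $j\ge2$. Since $\psi(l+1)-\psi(l)=1/l$,
$$\psi(n)-\psi(n_x+1)=\sum_{j\ge2}\frac{\mathbf 1\{U_j\ge\rho\}}{\#\{l\ge2:U_l\le U_j\}}.$$
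Given $U_j=r$, compute $K$ and $M$ from the other $n-2$ points. The denominator is $1+M$. The event $U_j\ge\rho$ occurs exactly when $K\ge k$, or when $K=k-1$ and $V_j\le r$. Thus, given $z$,
$$\psi(n)-\mathbb E\psi(n_x+1)=\int\lambda\,da+\int\kappa\,dF_X.$$

For fixed $r$, write $\mathbf 1\{\rho\le r\}$ as a sum of equal shares over the indices with $U_j\le r$. The same case distinction gives $P(\rho\le r)=a\lambda+F\kappa$. Therefore
$$-\mathbb E\log a(\rho)=\int P(\rho\le r)\frac{da}{a}=\int\lambda\,da+\int\kappa F\frac{da}a,$$
which is finite because $a\ge F$. Subtracting,
$$\psi(n)-\mathbb E\psi(n_x+1)=-\mathbb E\log a(\rho)+\mathcal E_X(z).$$
Adding the counterpart for $Y$ and the identity $\psi(k)-\psi(n)=\mathbb E\log F(\rho)$ proves the formula.

Given $K=k-1$, we have $1+M=k+W$, where $W$ is binomial with parameters $n-1-k$ and $(a-F)/(1-F)\in[a-F,a]$. The inequality $\mathbb E(1+\mathrm{Bin}(m,u))^{-1}\le\min\{1,((m+1)u)^{-1}\}$ gives
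$$\mathbb E\frac1{k+W}\le\frac4{1+n(a-F)}\le\frac{4(1+nF)}{1+na}.\tag{4}$$
Together with $P(K=k-1)\le(nF)^{k-1}e^{-nF/2}$, this proves the bound on $\kappa$.

Finally, $|\delta|\le F'+Fa'/a$. The first term contributes at most $Ce^{-nF(s)/4}$ to the integral in (3). For the second, $F\le a$ gives $nFe^{-nF/8}\le Cna/(1+na)$. Its contribution is therefore at most $Ce^{-nF(s)/8}\int n(1+na)^{-2}da\le Ce^{-nF(s)/8}$. ∎

We will use two expressions for $\delta$:
$$\delta(r)=a'(r)\big[P(V\le r\mid U=r)-P(V\le r\mid U\le r)\big]=p\,r^{d-1}\Big(f_r^\sharp-\bar f_r\frac{g_r^\sharp}{\bar g_r}\Big).\tag{5}$$
The second follows from polar coordinates for the norm on $\mathbb R^p$. Here $g_r^\sharp$ is the average of $g$ over $\{\|x'-x\|=r\}$ under the cone measure. Similarly, $f_r^\sharp$ is the average of $f$ over the product of this sphere with $\{\|y'-y\|\le r\}$. All four averaging measures in (5) are symmetric about their centers.

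Next we need a rule for integrating over a thin shell.

**Lemma 2.** *Let $\Omega$ be a bounded Lipschitz domain. Let $\varphi_\varepsilon:\Omega\to\mathbb R$ be uniformly bounded and vanish at distance more than $C\varepsilon$ from $\partial\Omega$. Suppose that $\varphi_\varepsilon(w+\varepsilon v)\to\varphi(w,v\cdot\nu(w))$ for almost every $w\in\partial\Omega$ and every $v$ with $v\cdot\nu(w)>0$. Then*
$$\frac1\varepsilon\int_\Omega\varphi_\varepsilon\,dz\to\int_{\partial\Omega}\int_0^\infty\varphi(w,s)\,ds\,dS(w).$$

**Proof.** A partition of unity reduces the claim to a chart in which $\Omega$ is a Lipschitz epigraph in a unit direction $e$. Write $z=w+\varepsilon ue$, so that $dz=\varepsilon(e\cdot\nu)\,du\,dS$. Only a bounded range of $u$ contributes. Apply dominated convergence and substitute $s=u\,e\cdot\nu$. ∎

We also use three facts about functions of bounded variation (Ambrosio et al., 2000, Chapter 3).

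- If $u\in L^1(\Omega)$ and $\int_{\Omega\cap(\Omega-v)}|u(z+v)-u(z)|\,dz\le C|v|$ for all $v$, then $u\in BV(\Omega)$.
- On a bounded Lipschitz domain, such a function has an extension $\tilde u\in BV(\mathbb R^d)$ with $|D\tilde u|(\partial\Omega)=0$.
- If $E'$ is the $2|v|$-neighborhood of a set $E$, then $\int_E|\tilde u(z+v)-\tilde u(z)|\,dz\le|v|\,|D\tilde u|(E')$.

## 3 Analysis of the KSG Estimator Near the Boundary

The constants in the theorem come from a half-space. For a unit vector $\nu$ and a depth $t\ge0$, let
$$\mathcal H(\nu,t)=B(0,r_*)\cap\{v:v\cdot\nu>-t\},$$
where $r_*=r_*(\nu,t)\ge1$ is chosen so that this set has volume one. Define
$$\alpha(\nu)=d\int_0^\infty\log r_*(\nu,t)\,dt>0,\qquad \beta(\nu)=\int_0^\infty\int_{\mathcal H(\nu,t)}v\,dv\,dt.$$
Both integrands in $t$ vanish for large $t$. Put
$$C_1=\int_{\partial\Omega}f^{1-1/d}\alpha(\nu)\,dS>0,$$
$$C_2=\frac12\int_\Omega f^{1-2/d}\Big(\frac{\Delta_\Sigma f}f-\frac{\Delta_\Sigma f_0}{f_0}\Big)dz+\int_{\partial\Omega}f^{1-2/d}\,\beta(\nu)\cdot\nabla\iota\,dS.$$
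The constant $C_2$ is used only when $\Omega=\Omega_X\times\Omega_Y$. In that case $g(x)=\int_{\Omega_Y}f(x,y)\,dy$ on $\Omega_X$, so $f_0$ and $R$ extend to positive $C^2$ functions near $\overline\Omega$.

**Theorem 3.** *Assume (A), fix $k$, and let $n\to\infty$.*

*(a) For every $\Omega$,*
$$\mathbb E\hat I_{\rm 3KL}-I=-(\mu_1C_1+o(1))\,n^{-1/d}.$$

*(b) If $\Omega=\Omega_X\times\Omega_Y$, then*
$$\mathbb E\hat I-I=(\mu_2C_2+o(1))\,n^{-2/d}.$$

*(c) If $\Omega\ne\Omega_X\times\Omega_Y$, then for all large $n$,*
$$-Cn^{-1/d}\le\mathbb E\hat I-I\le-c\,n^{-1/d}.$$

*(d) If $\Omega$ is transversal, then*
$$\mathbb E\hat I-I=-(\mu_1C_1+o(1))\,n^{-1/d}.$$

**Proof.** Steps 1 and 2 reduce the bias of KSG to $\mathbb E\Lambda$. Step 3 proves (a), Step 4 proves (b), and Steps 5 and 6 prove (c) and (d). Only radii up to the diameter of $\Omega$ matter, since $\rho$ is never larger and $\delta$ vanishes beyond it. The bounds below are for such radii.

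**Step 1: basic estimates.** A Lipschitz domain satisfies $\operatorname{vol}(B(z,r)\cap\Omega)\ge cr^d$ for $z\in\Omega$. Hence
$$cr^d\le F(r)\le Cr^d,\qquad c\varepsilon\le r_\varepsilon\le C\varepsilon,$$
and $\bar f_r\ge cf$ everywhere. Since the balls are products, $\int\bar f_r(x,y)\,dy=\bar g_r(x)$. So although $g$ need not be bounded below on $\Omega_X$, we have
$$\bar g_r\ge cg,\qquad g\,\big|\log(\bar g_r/g)\big|\le C|\bar g_r-g|.\tag{6}$$

The function $\sup_{s\le r}|\bar f_s-f|$ is bounded on the $r$-neighborhood of $\partial\Omega$, which has volume $O(r)$. Elsewhere it is at most $Cr\mathbf 1_\Omega$. Translates of $f$ are handled in the same way. Integrating out $y$ gives
$$\Big\|\sup_{s\le r}|\bar g_s-g|\Big\|_{L^1}\le Cr,\qquad\|g(\cdot+u)-g\|_{L^1}\le C|u|.\tag{7}$$
The density of $\rho$ given $z$ is
$$m(z,r)=(n-1)P(K=k-1)F'(r)\le Cnr^{d-1}e^{-cnr^d}.\tag{8}$$

**Step 2: the counting error is negligible.** Define
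$$\omega(z,s)=g(x)\,s^{-q}\int_s^{2s}\frac{|\delta(r)|}{a(r)}\,dr.$$
Since $|\delta|\le F'+Fa'/a$, the integral is at most $2F(2s)/a(s)$. By (6), $a(s)\ge cg(x)s^p$, so $\omega\le C$.

Let $z\in\Omega$ and let $x$ be a Lebesgue point of $g$. As the radius shrinks, $f_r^\sharp$ and $\bar f_r$ tend to $f(z)$, and $\bar g_r$ tends to $g(x)>0$. The mean of $|g^\sharp_r-g(x)|$ over $r\in[s,2s]$ also tends to zero. By (5), $\omega(z,s)\to0$ as $s\to0$.

Now split the integral defining $\mathcal E_X$ at the radii $2^jh$ and use $\kappa\le Ce^{-cnr^d}/a$. This gives
$$\mathbb E|\mathcal E_X|\le Ch^q\sum_{j\in\mathbb Z}2^{jq}e^{-c2^{jd}}\int_\Omega\frac{f(z)}{g(x)}\,\omega(z,2^jh)\,dz.\tag{9}$$
Since $\int_\Omega f/g=\operatorname{vol}\Omega_X<\infty$, dominated convergence shows that this is $o(h^q)$. Hence, for every $\Omega$,
$$\mathbb E\hat I-I=\mathbb E\Lambda(Z,\rho)+o(h).\tag{10}$$

Suppose now that $\Omega$ is a product. For $x'\in\Omega_X$,
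$$P(V\le r\mid X'=x')=\int_{\|y'-y\|\le r}R(x',y')f_Y(y')\,dy'.$$
As $R$ is Lipschitz and bounded below on $\Omega$, this varies by a factor $1+O(r)$ over $\|x'-x\|\le r$. The first form of (5) gives $|\delta|\le CrFa'/a$, so $\omega\le Cs$.

If moreover $B(z,2s)\subset\Omega$, the second form of (5) and symmetry give $\omega\le Cs^2$. The remaining points have volume $O(s)$, so $\int(f/g)\,\omega\,dz\le Cs^2$. Then (9) is $O(h^{q+2})$. On product domains the error in (10) is therefore $O(h^3)$.

**Step 3: the entropy estimators.** Let $\Omega_\varepsilon$ be the shell of points of $\Omega$ within distance $C_0\varepsilon$ of $\partial\Omega$. For $C_0$ large, $B(z,r_\varepsilon)\subset\Omega$ outside the shell, and there $\log(\bar f_{r_\varepsilon}/f)=O(\varepsilon^2)$.

At almost every $w\in\partial\Omega$ the boundary is differentiable, and $(\Omega-w)/\varepsilon$ converges locally to a half-space. Take $z=w+\varepsilon v$ with $s=v\cdot\nu>0$, and put $t=f(w)^{1/d}s$. The volume of a ball cut by the half-space is strictly increasing in its radius. So the equation $F(r_\varepsilon)=\varepsilon^d$ implies
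$$\frac{r_\varepsilon(z)}\varepsilon\to f(w)^{-1/d}r_*(\nu,t),\qquad\frac{(B(z,r_\varepsilon)\cap\Omega)-z}{\varepsilon}\to f(w)^{-1/d}\mathcal H(\nu,t),\tag{11}$$
where the sets converge in measure. In particular $\bar f_{r_\varepsilon}(z)/f(z)\to r_*^{-d}$. We take $C_0$ so large that the limiting ball is uncut for $s\ge C_0$. Lemma 2 gives
$$\int_\Omega f\log(\bar f_{r_\varepsilon}/f)\,dz=-(C_1+o(1))\varepsilon.$$
By (1) and the formula for $\mathbb E\log T$,
$$H(Z)-\mathbb E\hat H(Z)=\mathbb E\log\frac{\bar f_\rho(Z)}{f(Z)}=-(\mu_1C_1+o(1))h.\tag{12}$$

Similarly $H(X)-\mathbb E\hat H(X)=\mathbb E\log(\bar g_{\rho'}/g)$, where $\rho'\le\rho$ is the $k$th neighbor distance in the $X$ sample. We show that this is $o(h)$. Fix $\eta>0$. By (6) and (7), the event $\rho'\le\eta h$ contributes at most $C\eta h$ in absolute value.

For the complementary event put $G=g(x)/h^q$. By (6) and the binomial tail bound, $P(\rho'>\eta h\mid x)\le Ce^{-c_\eta G}$. On this event
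$$c\le\bar g_{\rho'}/g\le C_\eta\,na(\rho')/G,$$
so $|\log(\bar g_{\rho'}/g)|\le C_\eta\big(1+\sqrt{na(\rho')/G}\big)$. Since $\mathbb E[na(\rho')\mid x]=k$, the Cauchy–Schwarz inequality bounds the contribution by
$$C_\eta h^q\int_{\Omega_X}(G+\sqrt G)\,e^{-c_\eta G/2}\,dx.$$
The integrand is bounded and tends to zero pointwise, so this is $o(h)$. Letting $\eta\to0$ and using (12) proves (a).

**Step 4: product domains.** Let $Q$ be the law with density $f_0$, and write $B=B(z,r)$. Then $Q(B)=ab$ and $F=\int_BR\,dQ$. On a product domain $Q$ is carried by $\Omega$, where $R$ is smooth. Therefore, uniformly in $z\in\Omega$,
$$\Lambda(z,r)=\log\Big(\frac1{Q(B)}\int_B\frac{R(z')}{R(z)}\,dQ(z')\Big)=\nabla\iota(z)\cdot\frac1{Q(B)}\int_B(z'-z)\,dQ(z')+O(r^2).\tag{13}$$
The volume lost at the boundary has cancelled in this expression. What remains is the displacement of the center of mass.

In the shell, (13) shows that $\Lambda(z,r_\varepsilon)/\varepsilon$ is bounded. By (11) and the continuity of $f_0$, at $z=w+\varepsilon v$ it tends to
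$$f(w)^{-1/d}\,\nabla\iota(w)\cdot\int_{\mathcal H(\nu,t)}u\,du.$$
By Lemma 2, $\varepsilon^{-2}\int_{\Omega_\varepsilon}f\Lambda(z,r_\varepsilon)\,dz$ converges to the boundary integral in $C_2$.

Outside the shell the ball is uncut. Taylor's formula applied to $f$ and $f_0$ gives
$$\Lambda(z,r)=\frac{r^2}2\Big(\frac{\Delta_\Sigma f}f-\frac{\Delta_\Sigma f_0}{f_0}\Big)+o(r^2),\qquad r_\varepsilon=\varepsilon f^{-1/d}(1+o(1)),\tag{14}$$
uniformly. This yields the interior integral in $C_2$. So $\int f\Lambda(z,r_\varepsilon)\,dz=(C_2+o(1))\varepsilon^2$, and (b) follows from (1) and Step 2.

**Step 5: the marginal terms on general domains.** By (6) and (8),
$$\mathbb E\Big|\log\frac{\bar g_\rho(X)}{g(X)}\Big|\le C\int nr^{d-1}e^{-cnr^d}\,\|\bar g_r-g\|_{L^1}\,dr.\tag{15}$$
This is $O(h)$ by (7). Together with (2), (10) and (12), it proves the lower bound in (c).

Now let $\Omega$ be transversal. By the divergence theorem, the distributional gradient of $g$ is the projection to $\mathbb R^p$ of the finite measure $\mathbf 1_\Omega\nabla_xf\,dz+f\nu_x\,dS$. The projection $\partial\Omega\to\mathbb R^p$ has Jacobian $|\nu_y|$. So for a null set $N\subset\mathbb R^p$, the coarea formula gives
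$$\int_{\partial\Omega\cap(N\times\mathbb R^q)}|\nu_y|\,dS=0.$$
Since $\nu_y\ne0$ almost everywhere, the projected measure is absolutely continuous, and $g\in W^{1,1}(\mathbb R^p)$.

For $u\in W^{1,1}$ we have $\|\bar u_r-u\|_{L^1}\le Cr\|\nabla u\|_{L^1}$. For $u\in C_c^\infty$ the left side is $O(r^2)$ by symmetry. By density, $\|\bar g_r-g\|_{L^1}=o(r)$. Hence (15) is $o(h)$, and (d) follows from (2), (10) and (12).

**Step 6: no cancellation unless the domain is a product.** On any $\Omega$ we have $Q(B\cap\Omega)=\int_{B\cap\Omega}fe^{-\iota}$. Thus
$$\Lambda(z,r)=\log\frac{Q(B\cap\Omega)}{Q(B)}-\log\Big(\frac1{F(r)}\int_{B\cap\Omega}e^{\iota(z)-\iota(z')}f(z')\,dz'\Big).$$
By $\log(1-u)\le-u$ and Jensen's inequality,
$$\Lambda(z,r)\le-\frac{Q(B\setminus\Omega)}{Q(B)}+L_r\iota(z),\qquad L_r\iota(z)=\frac1{F(r)}\int_{B\cap\Omega}\big(\iota(z')-\iota(z)\big)f(z')\,dz'.\tag{16}$$
We show that, at $r=\rho$, the first term has expectation at most $-ch$ and the second has expectation $o(h)$.

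*The first term.* The set $\Omega_X\times\Omega_Y$ is open and connected, and it strictly contains the open set $\Omega$. It therefore contains a point $w\in\partial\Omega$. Near $w$ the density $f_0$ is bounded above and below by positive constants.

The event $1\le nT\le2$ is independent of $Z$ and has probability at least $c$. On it, $c_1h\le\rho\le Ch$. The points $z\in\Omega$ that lie near $w$ and within distance $c_1h/2$ of $\partial\Omega$ have volume at least $ch$. For these points the exterior cone condition gives $Q(B\setminus\Omega)/Q(B)\ge c$. This proves the first claim.

*The second term.* We first check that $\iota\in BV(\Omega)$. It is integrable because $\int g|\log g|<\infty$. For fixed $x$, the set of $y$ such that both $z$ and $z+v$ lie in $\Omega$ has volume at most $C\min\{g(x),g(x+v_x)\}$. Using $\min(s,t)|\log s-\log t|\le|s-t|$ and (7),
$$\int_{\Omega\cap(\Omega-v)}|\log g(x+v_x)-\log g(x)|\,dz\le C|v|.$$
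The same holds for $f_Y$, and $\log f$ is Lipschitz on $\Omega$. So $\iota\in BV(\Omega)$.

The extension of $\iota$ has no variation on $\partial\Omega$, so its variation on a shrinking neighborhood of $\partial\Omega$ tends to zero. Consequently
$$r^{-d}\iint_{z,z'\in\Omega,\ \|z-z'\|\le r}|\iota(z')-\iota(z)|\,dz\,dz'\le Cr,\tag{17}$$
and the pairs within distance $2r$ of $\partial\Omega$ contribute only $o(r)$ to (17).

Put $r=th$ and $W_t(z)=h\,m(z,r)/\bar f_r(z)$. By (8), $W_t\le Ct^{d-1}e^{-ct^d}$. Exchanging $z$ and $z'$ gives $\mathbb EL_\rho\iota(Z)=\frac12\int_0^\infty J_n(t)\,dt$, where
$$J_n(t)=r^{-d}\iint_{z,z'\in\Omega,\ \|z-z'\|\le r}\big(W_t(z)-W_t(z')\big)\big(\iota(z')-\iota(z)\big)f(z)f(z')\,dz\,dz'.$$
By (17), $|J_n(t)|/h\le Ct^de^{-ct^d}$.

Fix $t$. Uniformly over $z$ with $B(z,r)\subset\Omega$, the formula for $m$ in (8) gives
$$W_t(z)\to d\,t^{d-1}\frac{(t^df(z))^{k-1}}{(k-1)!}e^{-t^df(z)}.$$
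The limit is uniformly continuous in $z$. Hence the pairs with both balls inside $\Omega$ contribute $o(r)$ to $J_n(t)$. All other pairs lie within $2r$ of the boundary, and they contribute $o(r)$ as well.

Dominated convergence gives $\mathbb EL_\rho\iota(Z)=o(h)$. With (10) and (16), this proves the upper bound in (c). ∎

## 4 Examples

### 4.1 Densities with a Boundary

**Example 1.** The rate in Theorem 3(b) is attained on every product domain. Let
$$f=\frac{1+u(x)v(y)}{\operatorname{vol}\Omega},$$
where $u\in C_c^\infty(\Omega_X)$ and $v\in C_c^\infty(\Omega_Y)$ are nonzero, have integral zero and satisfy $|uv|<1$. Then $f_0$ is constant on $\Omega$, and $\iota$ vanishes near the boundary. Integration by parts gives
$$C_2=\frac1d\int_\Omega f^{-1-2/d}\,\nabla f^T\Sigma\nabla f\,dz>0.$$
Additional smoothness therefore does not improve the rate.

**Example 2.** The boundary can account for the entire leading term. On the unit square take
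$$f=1+\theta(2x-1)(2y-1),\qquad 0<|\theta|<1,$$
with the maximum norm. Here $f_0=1$ and $\Delta f=0$, so the interior integral vanishes.

For a coordinate direction $\nu$ and $0\le t\le\frac12$ we have $t=1/r_*-r_*/2$. The center of mass of $\mathcal H(\nu,t)$ is $\frac12(r_*-1/r_*)\nu$. Integrating gives $\alpha=3-2\sqrt2$ and $\beta(\nu)=\frac{\log2}8\nu$. Along each side, the integral of $\nu\cdot\nabla\iota$ is $2(\theta^{-1}\operatorname{artanh}\theta-1)$. Hence
$$\mathbb E\hat I-I\sim\frac{k\log2}n\Big(\frac{\operatorname{artanh}\theta}\theta-1\Big),$$
while the bias of 3KL is of order $n^{-1/2}$.

Now rotate this distribution by an angle that is not a multiple of $\pi/2$. The support becomes transversal. By Theorem 3(d), the two estimators then have the same leading bias, of order $n^{-1/2}$.

### 4.2 Comparison to Densities without Boundary

The whole space is a product, so Theorem 3(b) should have an analogue there. Consider the following assumption, which every nondegenerate Gaussian satisfies.

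**(B)** $0<f(z)\le Ce^{-c|z|}$ on $\mathbb R^d$, and $\log f$, $\log f_X$, $\log f_Y$ are $C^2$ with bounded Hessians.

**Theorem 4.** *(a) Under (B) with $d\ge3$,*
$$\mathbb E\hat I-I=(\mu_2C_2+o(1))\,n^{-2/d},$$
*where $C_2$ consists of the interior integral over $\mathbb R^d$ alone.*

*(b) Let $(X,Y)$ be bivariate normal with unit variances and correlation $\theta\in(-1,1)$. With the maximum norm,*
$$\mathbb E\hat I-I=\frac{\pi k\theta^2}{12\sqrt{1-\theta^2}}\,\frac{(\log n)^2}n+O\Big(\frac{\log n\,\log\log n}n\Big).$$

**Proof.** **Step 1: bounds under (B).** Put $\ell=1+|z|$ and $N=nf(z)$. Then $|\nabla\log f|\le C\ell$ and $|\iota|\le C\ell^2$. For any symmetric probability measure $\sigma$ on $B(0,1)$, a second order expansion of $\log f$ gives
$$-Cr^2\le\log\int\frac{f(z+rv)}{f(z)}\,d\sigma(v)\le Cr^2+\log\cosh(Cr\ell)\le Cr^2\ell^2.\tag{18}$$
The same holds for the marginals, so $|\Lambda|\le Cr^2\ell^2$. For $r\le1$ we also get $F\ge cfr^d$ and $a\ge cgr^p$. Averaging in $y$ alone shows that $f\le Cg$.

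For $r\le1/\ell$, (5) and (18) give $|\delta|\le Cfr^{d+1}\ell^2$, and hence $\kappa|\delta|\le C\ell^2r^2e^{-cNr^d}$. By (3), the larger radii contribute at most $Ce^{-cN\ell^{-d}}$ to $\mathcal E_X$, and $|\mathcal E_X|\le C$ always. Thus
$$|\mathcal E_X(z)|\le C\min\{1,\ell^3N^{-3/d}\}.\tag{19}$$

Since $F\le a,b\le1$, we have $|\Lambda(z,\rho)|\le|\iota(z)|+\log(1/T)$. Also $P(\rho>1\mid z)\le Ce^{-cN}$. By the Cauchy–Schwarz inequality,
$$\mathbb E\big[|\Lambda|\mathbf 1\{\rho>1\}\mid z\big]\le C(\ell^2+\log n)e^{-cN}.\tag{20}$$
On the event $\rho\le1$,
$$|\Lambda|\le C\ell^2\min\{1,(T/f)^{2/d}\}.\tag{21}$$

**Step 2: proof of (a).** Both (19) and (20) are at most $C\ell^3N^{-5/(2d)}\log n$. As $5/(2d)<1$, their integrals against $f$ are $O(h^{5/2}\log n)=o(h^2)$.

By (21), $\varepsilon^{-2}f\,\Lambda(z,r_\varepsilon)\mathbf 1\{r_\varepsilon\le1\}$ is dominated by the integrable function $C\ell^2f^{1-2/d}$. Its pointwise limit is given by (14). Dominated convergence, (1) and Lemma 1 prove (a).

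**Step 3: proof of (b).** We may take the mean to be zero. Then $f(Z)/f(0)$ is uniform on $(0,1)$, so $N$ has density at most $C/n$. Moreover $\ell^2\le C(1+|\log(n/N)|)$. It follows that (19) and (20) have expectation $O(\log n/n)$. By (21), the event $\{\rho\le1,\ N<\log n\}$ contributes $O(\log n\log\log n/n)$.

It remains to treat $N\ge\log n$. Let $A$ be the inverse covariance matrix, and put
$$G(z)=\frac{\Delta f}f-\frac{\Delta f_0}{f_0}=|Az|^2-|z|^2-\operatorname{tr}A+2.$$
We have $\Lambda=r^2G/24+O(r^4\ell^4)$. For $r\ell\le1$ this is a fourth order Taylor expansion, and for $r\ell>1$ it follows from (18). For $r\le1$, (18) also gives $r^2=(F/f)(1+O(r^2\ell^2))$. Therefore
$$\mathbb E\big[\Lambda\mathbf 1\{\rho\le1\}\mid z\big]=\frac{kG(z)}{24N}+O(\ell^4N^{-2}).$$
The error term integrates to $O(\log n/n)$ over $\{N\ge\log n\}$.

This region is the ellipse $z^TAz\le L^2$, where $L^2=2\log n+O(\log\log n)$. Substituting $z=A^{-1/2}w$, the main term is
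$$\frac k{24n}\int_{z^TAz\le L^2}G\,dz=\frac k{24n}\sqrt{1-\theta^2}\,(\operatorname{tr}A-2)\Big(\frac{\pi L^4}4-\pi L^2\Big).$$
Since $\operatorname{tr}A-2=2\theta^2/(1-\theta^2)$, this proves (b). ∎

For a Gaussian in dimension $d\ge3$, let $A$ and $A_0$ be the inverse covariance matrices of $f$ and $f_0$. A Gaussian integration gives
$$C_2=\frac{\operatorname{tr}\big(\Sigma(A-A_0)\big)}{d-2}\int f^{1-2/d}\,dz.$$
The matrix $\Sigma$ is block diagonal, and the diagonal blocks of $A$ dominate those of $A_0$, with equality only under independence. So for a fixed dependent Gaussian pair, the bias of KSG is eventually positive.

## 5 Discussions and Implications

### 5.1 Mean Squared Error

To pass from bias to risk we need a variance bound without logarithms. As is customary for the entropy estimator (Biau and Devroye, 2015; Singh and Póczos, 2016), we combine the Efron–Stein inequality with Stone's lemma. The lemma says that, in a finite-dimensional normed space and without ties, a point is among the $l$ nearest neighbors of at most $Cl$ others.

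**Theorem 5.** *Under (A) or (B), $\operatorname{Var}\hat I=O(1/n)$. Consequently, under (A),*
$$\mathbb E(\hat I-I)^2=\begin{cases}O(n^{-4/d}+n^{-1}),&\Omega=\Omega_X\times\Omega_Y,\\ \Theta(n^{-2/d}),&\Omega\ne\Omega_X\times\Omega_Y.\end{cases}$$

**Proof.** Put $\zeta_i=\psi(n_{x,i}+1)-\log(nh^p)$. It suffices to show that $\operatorname{Var}\sum_i\zeta_i\le Cn$.

**Step 1: $\mathbb E\zeta_1^2\le C$.** Given $z$ and $\rho$, the count $n_x+1$ equals $k+W$ or $k+1+W$, with $W$ as in (4). Hence the ratio $(n_x+1)/(1+na(\rho))$ and its reciprocal have bounded expectations. Its logarithm therefore has a bounded second moment.

With $\bar\rho=\min(\rho,1)$, both assumptions give
$$cf\bar\rho^d\le T\le C\bar\rho^d,\qquad cg\bar\rho^p\le a(\rho)\le C\bar\rho^p.$$
Since $nh^p\ge1$,
$$\Big|\log\frac{1+na(\rho)}{nh^p}\Big|\le C\big(1+|\log f(Z)|+|\log g(X)|+|\log nT|\big).$$
The right side has a bounded second moment, which proves the claim. The same holds for $\zeta_i^+$, defined with $k+1$ in place of $k$.

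**Step 2: removing one point.** By the Efron–Stein inequality, it is enough to bound the second moment of the change in $\sum_i\zeta_i$ when $Z_1$ is removed and the centering is kept fixed. Let $\mathcal J$ be the set of indices $i$ that have $Z_1$ among their $k$ nearest neighbors. For $i\in\mathcal J$, the new value of $\zeta_i$ is within $1$ of $\zeta_i^+$. For other $i$ the radius is unchanged. So the change is at most
$$|\zeta_1|+\sum_{i\in\mathcal J}\big(|\zeta_i|+|\zeta_i^+|+1\big)+\sum_{i\ge2:\ \|X_1-X_i\|<\rho_i}\frac1{n_{x,i}}.$$
Stone's lemma gives $|\mathcal J|\le C$. By the Cauchy–Schwarz inequality and exchangeability, the middle sum has second moment at most $C\,\mathbb E(\zeta_1^2+(\zeta_1^+)^2+1)\le C$.

Let $D_j$ be the part of the last sum with $2^j\le n_{x,i}<2^{j+1}$. Stone's lemma in $\mathbb R^p$ gives $D_j\le C$. Exchangeability gives
$$\mathbb ED_j=\pi_j:=P(2^j\le n_x<2^{j+1}).$$
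With $j_0=\log_2(nh^p)$, it follows that
$$\Big\|\sum_jD_j\Big\|_{L^2}\le C\sum_j\sqrt{\pi_j}\le C\Big(\sum_j\pi_j\big(1+(j-j_0)^2\big)\Big)^{1/2}\le C(1+\mathbb E\zeta_1^2)^{1/2}.$$
This proves the variance bound. The statement about the risk follows from Theorem 3. ∎

Under (A), KSG thus attains the parametric rate on product supports for all $d\le4$, and Example 1 shows that this range cannot be extended. On any other support it is parametric only for $d=2$. The 3KL estimator is not parametric on any support once $d\ge3$.

### 5.2 Scope of the Results

Under (A), the support fails to be a product exactly when some possible value of $X$ cannot occur together with some possible value of $Y$. Theorem 3 shows that any such constraint halves the exponent of the bias. Smooth changes of coordinates applied separately to $X$ and $Y$ preserve the constraint, so they cannot restore the faster rate.

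All our expansions are for a fixed distribution and a fixed $k$. The constants are not uniform as a support approaches a product, or as the dependence becomes deterministic. We have not treated densities that vanish continuously at the boundary, nor the second estimator of Kraskov et al., which uses rectangular neighborhoods.
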